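# Nesterov Acceleration under Relative Smoothness: Polynomial Kernels and an Exact Criterion for Separable Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent minimises a convex function that is $L$-smooth relative to a kernel $h$ at the rate $LD_h(x^\star,x_0)/k$, and for the worst kernel this cannot be improved. We ask which fixed kernels allow Nesterov's rate $1/k^2$. We prove that every strictly convex polynomial does. For degree $p$, the error is at most $24p^2LD_h(x^\star,x_0)/k^2$ in any dimension, and the factor $p^2$ is optimal. For separable kernels we give a necessary and sufficient condition, and determine the best constant up to a logarithm. The method replaces the kernel by an average of its secant extrapolations from the current iterate. It also handles composite terms and gives accelerated linear rates.

## 1 Introduction

Many objectives in learning and inverse problems have no globally Lipschitz gradient. Their curvature is instead controlled by a known convex function $h$, called the kernel, in the sense that $Lh-f$ is convex. Under this *relative smoothness* condition, mirror descent converges at the rate $1/k$ (Birnbaum et al., 2011; Bauschke et al., 2017; Lu et al., 2018).

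For a quadratic kernel, momentum improves the rate to $1/k^2$ (Nesterov, 1983). Bauschke et al. (2017) and Lu et al. (2018) asked whether this extends to other kernels. Dragomir et al. (2022) showed that it does not in general, using a nearly nonsmooth kernel built together with the hard objective.

In an application, however, **the kernel is fixed in advance**. Hanzely et al. (2021, Section 1.1) therefore ask for upper and lower bounds for each fixed kernel. We address the central case of their question: which kernels admit the rate $1/k^2$? We answer it for polynomial kernels and for separable kernels.

### 1.1 Informal statement of the main results

For a function $\varphi$ of one variable, define the *peak ratio*

$$K(\varphi)=\sup_{x\ne u}\frac{\varphi''(x)\,(u-x)^2}{2D_\varphi(u,x)}\in[1,\infty].$$

It compares the curvature at a point with the average curvature on a segment leaving that point.

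**Theorem 1 (Informal).**

1. *If $h$ is a strictly convex polynomial of degree $p$, then $k$ gradient evaluations suffice to reach*
$$f(x_k)-f(x^\star)\le \frac{24\,p^2\,L\,D_h(x^\star,x_0)}{k^2}.$$
*The order $p^2$ cannot be improved.*
2. *A separable kernel $h(x)=\sum_i\varphi(x_i)$ admits a dimension-free rate $C\,LD_h(x^\star,x_0)/k^2$ if and only if $K=K(\varphi)$ is finite. The best $C$ lies between $K/64$ and $16K\log(4K)$.*

The first bound depends on neither the coefficients of $h$ nor the dimension. The Hessian of $h$ may be singular, and the feasible set may be unbounded.

Section 2 gives the setting and Section 3 explains the construction. The formal results are in Section 4 and examples are in Section 5. The appendices contain the proofs.

### 1.2 Relevance of fixed kernels and related work

**Where fixed kernels arise.** Polynomial kernels are the standard choice for objectives whose Hessian grows polynomially (Lu et al., 2018; Dragomir et al., 2021). In distributed learning, the kernel is the loss on a local sample, and each gradient of the full loss costs one round of communication (Hendrikx et al., 2020).

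**Upper bounds.** Auslender and Teboulle (2006) obtain $1/k^2$ when $f$ is smooth and $h$ is strongly convex for the same norm. This route does not give Theorem 1. For example, smoothness on an $\ell_p$ ball with $p>2$ allows only the dimension-free rate $k^{-1-2/p}$ (Guzmán and Nemirovski, 2015).

The closest work is that of Hanzely et al. (2021), who prove a rate $k^{-\gamma}$ under a triangle scaling inequality with exponent $\gamma$. As Section 3 recalls, $\gamma=2$ forces the kernel to be equivalent to a quadratic. Their adaptive methods certify faster rates only after the run. Hendrikx et al. (2020) obtain an accelerated linear rate up to a gain bounded by the Euclidean condition number of $h$. Recent methods use adaptivity or an auxiliary geometry (Scieur, 2026; Yamashita et al., 2026). We know of no earlier a priori guarantee of order $LD_h/k^2$ for general polynomial kernels, and of no earlier necessary and sufficient condition.

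**Lower bounds.** Aguirre and Ostrovskii (2026) rule out acceleration for one fixed kernel, the entropy on the simplex. Our lower bound is weaker for that kernel, but applies to every separable one.

**Techniques.** The convergence proof uses estimate sequences (Nesterov, 2013; Tseng, 2008). Contracting a function towards the current iterate appears in Doikov and Nesterov (2020), who contract the objective. Here we contract the kernel, at several scales at once. Bounding a function by its averages is the reverse Hölder property $RH_\infty$ of harmonic analysis (Cruz-Uribe and Neugebauer, 1995). The hard instances are smoothed versions of the maxima of shifted coordinates used by Nemirovski and Yudin (1983) and Guzmán and Nemirovski (2015). We hide the coordinates at random, in the spirit of Woodworth and Srebro (2016).

### 1.3 Notations

For a differentiable function $g$, let $D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$. We write $\preceq$ for the semidefinite order, $\delta_s$ for the unit mass at $s$, and $t_+=\max(t,0)$. Logarithms are natural.

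## 2 Problem set-up

We minimise $F=f+\Psi$ over a closed convex set $Q\subset\mathbb R^d$ with nonempty interior.

**Assumption 1.** The kernel $h$ is $C^2$ on a neighbourhood of $Q$ and strictly convex on $Q$.

**Assumption 2.** The function $f$ is $C^1$ on $Q$, and for some $L>0$ and $\sigma\in[0,L]$,
$$\sigma D_h(x,y)\le D_f(x,y)\le LD_h(x,y)\qquad(x,y\in Q).$$
The function $\Psi$ is closed and convex, and $x_0\in\operatorname{dom}\Psi\subset Q$.

The functions $h$ and $\Psi$ are known, and we count evaluations of $(f,\nabla f)$. Further constraints can be included in $\Psi$.

To discuss optimality we use separable kernels. Let $I$ be an interval, and let $\varphi\in C^2(I)$ satisfy $\varphi''>0$ in the interior of $I$. Put $h(x)=\sum_{i=1}^d\varphi(x_i)$.

Let $\mathcal F(d,x_0,R)$ be the set of $C^1$ functions $f$ on $I^d$ such that $f$ and $h-f$ are convex, and $f$ has a minimiser $x^\star$ with $D_h(x^\star,x_0)\le R$. A $k$-query method knows $\varphi,d,x_0,R$ and may be randomised. It evaluates $(f,\nabla f)$ at $k$ adaptively chosen points of $I^d$, and returns $\hat x\in I^d$. Define

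$$\mathcal E_k(\varphi)=\sup_{d,\,x_0,\,R>0}\ \inf_{k\text{-query methods}}\ \sup_{f\in\mathcal F(d,x_0,R)}\frac{\mathbb E f(\hat x)-\min f}{R}.$$

We say that $\varphi$ *admits Nesterov acceleration* if $\sup_k k^2\mathcal E_k(\varphi)<\infty$.

## 3 Intuitive construction of the method

This section motivates the definitions of Section 4.

**Preliminaries.** An accelerated method keeps an iterate $x$ and the minimiser $z$ of a regularised lower model. It queries $y=x+\theta(z-x)$, with $\theta$ of order $1/k$, and then moves $z$ to some $z'$. If the regulariser is $\omega$, the usual proof needs

$$D_h\big(x+\theta(z'-x),\,x+\theta(z-x)\big)\le\kappa\,\theta^2D_\omega(z',z).\tag{1}$$

For $\omega=h$, this is triangle scaling with exponent 2. Letting $z'\to z$ and then $\theta\to0$ gives $\nabla^2h(x)\preceq\kappa\nabla^2h(z)$ for all $x,z$. This already fails for $h(t)=t^4+t^2$: the kernel can be very curved at $x$ and much flatter at $z$.

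### 3.1 Warm-up: quartic kernels

Let $h$ be a convex quartic, and put $H(s)=\nabla^2h(x+s(z-x))$. This matrix is quadratic in $s$ and positive semidefinite, so

$$H(0)=3H(\tfrac13)-3H(\tfrac23)+H(1)\preceq 3H(\tfrac13)+H(1).\tag{2}$$

Curvature that is present at $x$ and missing at $z$ must therefore be present one third of the way from $x$ to $z$. We need a regulariser whose Hessian at $z$ includes the Hessian of $h$ at that intermediate point.

### 3.2 General kernels: introducing the secant kernel

For $\lambda\in(0,1]$, define

$$h_{x,\lambda}(z)=h(x)+\frac{h(x+\lambda(z-x))-h(x)}{\lambda}.$$

This is the value at $z$ of the secant of $h$ through $x$ and $m=x+\lambda(z-x)$. Its derivatives are

$$\nabla h_{x,\lambda}(z)=\nabla h(m),\qquad \nabla^2h_{x,\lambda}(z)=\lambda\nabla^2h(m).\tag{3}$$

It thus brings the curvature at $m$ to $z$, at the price of a factor $\lambda$. It also lies below $h$, so using it does not enlarge the term $D_h(x^\star,x_0)$ in the final bound.

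This regulariser depends on $x$ and changes at every step, which would normally create an error term. But the iterate moves towards $z$, and moving the first point of a secant forwards raises its extrapolated value. Lemma 1(c) turns this observation into an exact inequality, and no error term appears.

## 4 Main results: acceleration and its exact scope for separable kernels

### 4.1 Construction of the secant kernel

**Definition 1.** A *curvature rule* for $h$ on $Q$ is a nonnegative measure $\nu$ on $(0,1]$ such that

$$\nabla^2h(x)\preceq\int\nabla^2h\big(x+s(z-x)\big)\,\nu(ds)\qquad(x,z\in Q),\tag{4}$$

and whose *cost* $\kappa=\int s^{-1}\nu(ds)$ is finite.

For example, (2) says that $3\delta_{1/3}+\delta_1$ is a rule of cost 10 for every convex quartic.

Given a rule, a point $x\in Q$ and $\theta\in(0,1]$, define the **secant kernel**

$$\omega_{x,\theta}(z)=\int h_{x,\;\theta+(1-\theta)s}(z)\,\frac{\nu(ds)}{\kappa s}.$$

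The measure $\nu(ds)/(\kappa s)$ has mass one. In particular, $\omega_{x,1}=h$.

**Lemma 1.** *Under Assumption 1, $\omega_{x,\theta}$ is $C^2$ and strictly convex on $Q$. Moreover:*

*(a) $h_{x,\theta}\le\omega_{x,\theta}\le h$ on $Q$.*

*(b) Inequality (1) holds with $\omega=\omega_{x,\theta}$ for all $z,z'\in Q$.*

*(c) If $z\in Q$ and $x'=x+\theta(z-x)$, then for all $\theta'\in(0,1]$ and $w\in Q$,*
$$\omega_{x',\theta'}(w)\ge\omega_{x,\theta}(z)+\langle\nabla\omega_{x,\theta}(z),w-z\rangle.$$

### 4.2 Main results: the accelerated rate and its converse

Replace $h$ by $D_h(\cdot,x_0)$, which changes neither its Hessian nor its divergence. Put $\tilde f=f-\sigma h$, $A_0=0$ and $S_0=0$, and write $b_k=1+\sigma A_k$.

**Algorithm.** For $k=0,1,\dots$:

1. Let $a_k>0$ solve $\kappa La_k^2=b_k(A_k+a_k)$. Set $A_{k+1}=A_k+a_k$, $\theta_k=a_k/A_{k+1}$ and $\omega_k=\omega_{x_k,\theta_k}$.
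2. Set $z_k=\arg\min_Q(S_k+b_k\omega_k)$ and $y_k=x_k+\theta_k(z_k-x_k)$.
3. Query $f$ at $y_k$, and set $S_{k+1}=S_k+a_k\ell_k$, where
$$\ell_k(w)=\tilde f(y_k)+\langle\nabla\tilde f(y_k),w-y_k\rangle+\Psi(w).$$
4. Set $z_k'=\arg\min_Q(S_{k+1}+b_{k+1}\omega_k)$ and $x_{k+1}=x_k+\theta_k(z_k'-x_k)$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and that $h$ has a curvature rule of cost $\kappa$. Then the algorithm is well defined, and for every $u\in\operatorname{dom}\Psi$ and $k\ge1$,*

$$F(x_k)-F(u)\le\kappa L\,D_h(u,x_0)\,\min\left\{\frac4{(k+1)^2},\ \Big(1+\sqrt{\frac{\sigma}{\kappa L}}\Big)^{1-k}\right\}.$$

For separable kernels, this method achieves the rate $1/k^2$ whenever any method does.

**Theorem 3.** *Let $\varphi$ and $I$ be as in Section 2, and let $K=K(\varphi)$, with the supremum taken over $I$. Then*
$$\liminf_{k\to\infty}k^2\mathcal E_k(\varphi)\ge K/64.$$
*If $I$ is closed, for instance if $I=\mathbb R$, then for every $k\ge 1$,*
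$$k^2\mathcal E_k(\varphi)\le16K\log(4K).$$
*In that case, $\varphi$ admits Nesterov acceleration if and only if $K<\infty$.*

**Remark on kernels that are steep at a boundary.** Suppose that $K<\infty$, and fix an interior point $u$. Since $D_\varphi(u,x)\le|u-x|\,|\varphi'(u)-\varphi'(x)|$, we have
$$\varphi''(x)\le 2K\,\frac{|\varphi'(x)-\varphi'(u)|}{|x-u|}.$$
By Grönwall's inequality, $\varphi'$ stays bounded near every finite endpoint of $I$. A kernel whose derivative blows up at such an endpoint therefore has $K=\infty$, and the first part of Theorem 3 decides its case as well.

### 4.3 Assumptions guaranteeing the existence of a curvature rule

**Proposition 1.** *Under Assumption 1, a curvature rule exists in each of the following cases.*

*(i) $h$ is a polynomial of degree $p$. The cost is at most $6p^2$.*

*(ii) $h(x)=\sum_i|\langle v_i,x\rangle-c_i|^{p_i}$, with real exponents $2\le p_i\le p$. The cost is at most $6p$.*

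*(iii) $h(x)=\sum_i\phi_i(\langle v_i,x\rangle)$ plus a convex quadratic, where $|\phi_i'''|\le\phi_i''$ and $|\langle v_i,z-x\rangle|\le W$ for $x,z\in Q$. The cost is at most $e(1+W)$.*

*(iv) $Q$ is compact and $h$ is real analytic on a neighbourhood of $Q$.*

*(v) $h(x)=\sum_i\varphi(x_i)$, $Q=I^d$ and $K=K(\varphi)<\infty$. The cost is at most $4K\log(4K)$.*

For tame kernels, the criterion of Theorem 3 can be read at infinity. Let $\varphi\in C^2(\mathbb R)$ be even, with $\varphi(0)=0$ and $\varphi''>0$. Suppose that $\varphi$ is definable in an o-minimal structure (van den Dries and Miller, 1996), as is any function built from polynomials, exponentials and logarithms. Pesme et al. (2024) describe the limiting shape of the sublevel sets of such a kernel by its *horizon function*
$$h_\infty(x)=\lim_{\eta\downarrow0}\eta\,\varphi^{-1}\big(h(x/\eta)\big),$$
where the inverse is taken on $[0,\infty)$.

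**Corollary 1.** *Such a $\varphi$ admits Nesterov acceleration if and only if it is strongly convex and bounded above by a polynomial. Its horizon function is $\|\cdot\|_p$ for some $p\in[1,\infty]$. Nesterov acceleration holds if $2<p<\infty$, and fails if $p<2$ or $p=\infty$.*

## 5 Applications

**Polynomial kernels.** By Theorem 2 and Proposition 1(i), accuracy $\varepsilon$ is reached after $O(1+p\sqrt{LD_h(x^\star,x_0)/\varepsilon})$ gradients. If $\sigma>0$, the linear-rate bound halves every $O(p\sqrt{L/\sigma})$ gradients, against $O(L/\sigma)$ for mirror descent. Examples include $\|Ax\|_4^4+\|x\|_2^2$, even powers $\operatorname{tr}\big((X^\top X)^{p/2}\big)$ of Schatten norms, and the Gram kernel of Dragomir et al. (2021).

The order $p^2$ is optimal. Let $n=\lfloor p/2\rfloor$, let $P_j$ be the Legendre polynomials, and put
$$r(t)=\sum_{j<n}(2j+1)P_j(1-2t).$$
Then $r(0)=n^2$, and orthogonality gives $\int_0^1r^2=n^2$. Choose $\varphi$ with $\varphi''=r^2+n^2$. It is strongly convex on $\mathbb R$, has degree at most $p$, and satisfies $D_\varphi(1,0)\le\frac32n^2$. Hence $K(\varphi)\ge n^2/3\ge p^2/27$, and Theorem 3 gives
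$$\liminf_k k^2\mathcal E_k(\varphi)\ge p^2/1728.$$

**Sums of powers of affine forms.** For the kernels of Proposition 1(ii), the constant improves to $O(p)$, whatever the number and conditioning of the vectors $v_i$. This order is also optimal. For $\varphi(t)=|t|^p+t^2$, taking $u=0$ and $x\to\infty$ gives $K\ge p/2$.

**Logistic preconditioners.** Let $h$ be a ridge-regularised logistic loss on a local sample. Suppose that each prediction varies by at most $W$ over $Q$. The logistic loss satisfies $|\phi'''|\le\phi''$ (Bach, 2010), so the linear-rate bound halves every
$$O\big(\sqrt{(1+W)L/\sigma}\big)$$
rounds of communication. The ridge parameter enters only through $L/\sigma$. A direct comparison of Hessians would give $e^W$ in place of $1+W$. For $\sigma=0$, the linear dependence on $W$ is optimal within the class (iii), since $\varphi(t)=e^{-t}$ on $[0,W]$ has $K\ge W/2$.

**Degenerate kernels.** Proposition 1(iv) allows the Hessian to vanish. Analyticity cannot be weakened there to infinite differentiability. If $\varphi''(t)=e^{-1/t}$ on $[0,1]$, then $D_\varphi(t/2,t)\le t^3e^{-1/t}/2$. Thus $K\ge1/(4t)$ for every $t\in(0,1]$, and $K=\infty$.

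## 6 Conclusion and limitations

Nesterov's rate is available whenever the curvature of the kernel at a point is controlled by its curvature further along each segment. Polynomials always have this property. For separable kernels, it is also necessary.

Our bounds count oracle calls. Each iteration solves two convex problems involving rescaled copies of $h$, which may cost more than an ordinary mirror step. The method also needs $L$, $\sigma$ and a curvature rule as input.

**Extensions and open problems.** We prove necessity only for separable kernels, and do not know the exact criterion for general ones. The two constants in Theorem 3 differ by a factor of order $\log(4K)$. Finally, the lower bound concerns large $k$ and high dimension, and does not identify the optimal rate when $K=\infty$.

---

**Organisation of the appendix.** Appendix A analyses the method. Appendix B constructs the curvature rules. Appendix C proves Theorem 3 and Corollary 1.

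## A Proofs of the properties of the method

### Proof of Lemma 1

Write $\lambda=\theta+(1-\theta)s$, so that $\max(\theta,s)\le\lambda\le1$. Since $\lambda$ is bounded away from zero, we may differentiate under the integral. Each $h_{x,\lambda}$ is strictly convex, and so is their average.

**(a)** Difference quotients of a convex function are monotone. Hence $h_{x,\lambda}(z)$ is nondecreasing in $\lambda$, and $h_{x,1}=h$.

**(b)** Put $y=x+\theta(z-x)$. Then $x+\lambda(z-x)=y+s(z-y)$. By (3), the bound $\lambda\ge s$, and (4),
$$\nabla^2\omega_{x,\theta}(z)=\frac1\kappa\int\frac\lambda s\,\nabla^2h\big(y+s(z-y)\big)\,\nu(ds)\succeq\frac1\kappa\nabla^2h(y).$$
The function $z\mapsto\kappa\theta^2\omega_{x,\theta}(z)-h(x+\theta(z-x))$ is therefore convex on $Q$. Its Bregman divergence is nonnegative, which is (1).

**(c)** Fix $s$. Put $\lambda'=\theta'+(1-\theta')s$ and
$$m=x+\lambda(z-x)=x'+s(z-x').$$
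Since $\lambda'\ge s$ and $h_{x',s}$ is convex,
$$h_{x',\lambda'}(w)\ge h_{x',s}(w)\ge h_{x',s}(z)+\langle\nabla h(m),w-z\rangle.$$
By (3), $\nabla h(m)=\nabla h_{x,\lambda}(z)$. It remains to show that $h_{x',s}(z)\ge h_{x,\lambda}(z)$, and then to integrate over $s$.

If $\theta=1$, both sides equal $h(z)$. Otherwise, let $g(t)=h(x+t(z-x))$. Using $(1-s)/s=(1-\lambda)/(\lambda-\theta)$ and the convexity of $g$,
$$h_{x',s}(z)=g(\lambda)+(1-\lambda)\frac{g(\lambda)-g(\theta)}{\lambda-\theta}\ \ge\ g(\lambda)+(1-\lambda)\frac{g(\lambda)-g(0)}{\lambda}=h_{x,\lambda}(z).\qquad\blacksquare$$

### Proof of Theorem 2

**The subproblems have unique solutions.** Consider a ray $x+\mathbb R_+v\subset Q$ with $v\ne0$. By strict convexity, we can move $x$ along the ray so that $c=v^\top\nabla^2h(x)v>0$. Apply (4) with $z=x+tv$, and integrate over $t\in[0,T]$:
$$cT\le\int\langle\nabla h(x+sTv)-\nabla h(x),v\rangle\frac{\nu(ds)}s\le\kappa\,\langle\nabla h(x+Tv)-\nabla h(x),v\rangle.$$
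Thus $h$ grows superlinearly along every ray in $Q$. By the lower bound in Lemma 1(a), so does $\omega_k$.

Each $S_j$ is closed, proper and convex, and so has an affine minorant. The sublevel sets of each subproblem are therefore closed, convex and contain no ray, hence compact. A minimiser exists, and it is unique by strict convexity.

**The invariant.** Let $V_k=\min_Q(S_k+b_k\omega_k)$. We prove by induction that
$$A_kF(x_k)\le V_k.$$
For $k=0$, we have $\theta_0=1$ and $V_0=\min_Qh=0$. For the induction step, note that Assumption 2 gives
$$\ell_k+\sigma h\le F\le\ell_k+\sigma h+LD_h(\cdot,y_k).\tag{5}$$

For $w\in Q$, Lemma 1(c) and the optimality condition at $z_k'$ give
$$\begin{aligned}
S_{k+1}(w)+b_{k+1}\omega_{k+1}(w)&\ge S_{k+1}(w)+b_{k+1}\big[\omega_k(z_k')+\langle\nabla\omega_k(z_k'),w-z_k'\rangle\big]\\
&\ge S_{k+1}(z_k')+b_{k+1}\omega_k(z_k').
\end{aligned}$$
Minimise over $w$. Then use $b_{k+1}=b_k+\sigma a_k$ and the optimality condition at $z_k$ to obtain
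$$V_{k+1}\ge V_k+b_kD_{\omega_k}(z_k',z_k)+a_k\big[\ell_k(z_k')+\sigma\omega_k(z_k')\big].\tag{6}$$

By induction and (5), $V_k\ge A_k[\ell_k(x_k)+\sigma h(x_k)]$. The convexity of $\ell_k$, Lemma 1(a) and Lemma 1(b) give, respectively,
$$\begin{aligned}
A_k\ell_k(x_k)+a_k\ell_k(z_k')&\ge A_{k+1}\ell_k(x_{k+1}),\\
A_kh(x_k)+a_k\omega_k(z_k')&\ge A_kh(x_k)+a_kh_{x_k,\theta_k}(z_k')=A_{k+1}h(x_{k+1}),\\
b_kD_{\omega_k}(z_k',z_k)&\ge\frac{b_k}{\kappa\theta_k^2}D_h(x_{k+1},y_k)=A_{k+1}LD_h(x_{k+1},y_k).
\end{aligned}$$
Inserting these into (6) and using the upper bound in (5) yields $V_{k+1}\ge A_{k+1}F(x_{k+1})$.

**The rate.** By Lemma 1(a) and (5),
$$V_k\le S_k(u)+(1+\sigma A_k)h(u)\le A_kF(u)+D_h(u,x_0).$$
Hence $F(x_k)-F(u)\le D_h(u,x_0)/A_k$. We have $A_1=1/(\kappa L)$, and the equation for $a_k$ gives
$$\sqrt{A_{k+1}}-\sqrt{A_k}\ge\frac{a_k}{2\sqrt{A_{k+1}}}\ge\frac1{2\sqrt{\kappa L}},\qquad a_k\ge\sqrt{\frac\sigma{\kappa L}}\,A_k.$$
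These imply the two stated bounds. $\blacksquare$

## B Proof of Proposition 1

**(i) Polynomials.** Let $n=p-1$. The matrix $H(s)=\nabla^2h(x+s(z-x))$ is a polynomial in $s$ of degree less than $n$. Interpolate it at the zeros of the Chebyshev polynomial $T_n(1-2s)$, namely
$$s_j=\sin^2\alpha_j,\qquad\alpha_j=\frac{(2j-1)\pi}{4n},\qquad 1\le j\le n.$$
The $j$-th Lagrange basis polynomial has absolute value at $s=0$ equal to
$$\frac{T_n(1)}{|T_n'(\cos2\alpha_j)|\,(1-\cos2\alpha_j)}=\frac{\cot\alpha_j}{n}.$$
Since $H(s_j)\succeq0$, the measure $\nu=\frac1n\sum_j\cot(\alpha_j)\,\delta_{s_j}$ satisfies (4). Using $\cot\alpha\le1/\alpha$ and $\sin\alpha\ge2\alpha/\pi$, its cost is at most
$$\frac{\pi^2}{4n}\sum_j\alpha_j^{-3}\le\frac{16n^2}{\pi}\sum_{j\ge1}(2j-1)^{-3}\le6n^2.$$

**(ii) Powers of affine forms.** Take $\nu=e\,\delta_{1/(2p)}+\delta_1$, of cost $2ep+1\le6p$. Condition (4) is linear in $h$. It therefore suffices to show that $|\alpha(0)|^{r-2}\le\int|\alpha(s)|^{r-2}\nu(ds)$ for affine $\alpha$ and $2\le r\le p$.

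If $|\alpha(1)|\ge|\alpha(0)|$, the atom at 1 suffices. Otherwise $|\alpha(1)-\alpha(0)|\le2|\alpha(0)|$, so $|\alpha(\frac1{2p})|\ge(1-\frac1p)|\alpha(0)|$. Since $(1-\frac1p)^{r-2}\ge1/e$, the other atom suffices.

**(iii) Logistic-type kernels.** Along a segment in $Q$, each $\phi_i''$ at parameter $s$ is at least $e^{-Ws}$ times its initial value. The Hessian of the quadratic is constant. Hence $\nu=e\,\delta_{1/(1+W)}$ is a rule.

**(iv) Analytic kernels.** We use the curve selection lemma (Hironaka, 1973): if a point lies in the closure of a subanalytic set, there is an arc, analytic at $\tau=0$, which starts at that point and lies in the set for small $\tau>0$.

Choose a compact convex polytope $\Pi\supset Q$ inside the domain of analyticity. For $\zeta=(x,z,v)\in\Pi\times\Pi\times\mathbb S^{d-1}$, put
$$q_\zeta(s)=v^\top\nabla^2h(x+s(z-x))\,v.$$
We claim that, for some $C\ge1$ and all $\zeta$,
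$$\max_{[0,1]}\big(|q_\zeta|+|q_\zeta'|\big)\le C\max_{[1/2,1]}|q_\zeta|.\tag{7}$$

Suppose not. The pairs $(\zeta,\epsilon)$ with $0<\epsilon<1$ and
$$\max_{[1/2,1]}|q_\zeta|<\epsilon\max_{[0,1]}\big(|q_\zeta|+|q_\zeta'|\big)\tag{8}$$
form a bounded subanalytic set whose closure meets $\{\epsilon=0\}$. Choose an analytic arc $(\zeta(\tau),\epsilon(\tau))$ that lies in this set for small $\tau>0$ and has $\epsilon(0)=0$.

The function $q_{\zeta(\tau)}(s)$ is analytic near $\{0\}\times[0,1]$, and is not identically zero because (8) is strict. It thus equals $\tau^j\bar q(\tau,s)$ for some $j\ge0$, where $\bar q$ is analytic and $\bar q(0,\cdot)\not\equiv0$. Divide (8) by $\tau^j$ and let $\tau\downarrow0$. Then $\bar q(0,\cdot)$ vanishes on $[1/2,1]$, contradicting the identity theorem. This proves (7).

For $x,z\in Q$ we have $q_\zeta\ge0$. By (7), $q_\zeta$ is at least half its maximum over $[1/2,1]$ on a subinterval of length $1/(4C)$. Therefore $q_\zeta(0)\le8C^2\int_{1/2}^1q_\zeta$, and $8C^2$ times Lebesgue measure on $[1/2,1]$ is a rule.

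**(v) Separable kernels.** The Hessian is diagonal, so we may take $d=1$. Put $q(s)=\varphi''(x+s(z-x))$. Apply the definition of $K$ from the point $x+s(z-x)$ towards each end of the segment. Taylor's formula gives
$$(1-s)\,q(s)\le2K\int_s^1q,\qquad s\,q(s)\le2K\int_0^sq.$$
These inequalities also hold when $z=x$, since $K\ge1$. Adding them gives $q\le2K\int_0^1q$ on $[0,1]$.

It follows that $[0,\frac1{4K}]$ carries at most half of $\int_0^1q$. Hence
$$q(0)\le4K\int_{1/(4K)}^1q(s)\,ds.$$
This is a rule of cost $4K\log(4K)$. $\blacksquare$

## C Proofs for separable kernels

### Proof of Theorem 3

The upper bound follows from Theorem 2 and Proposition 1(v). We prove the lower bound.

**Normalisation.** Fix two distinct interior points $x,u$ of $I$. After an affine change of variable and subtraction of an affine function, we may assume that $x=0$, $u=1$ and $\varphi(0)=\varphi'(0)=0$. Put
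$$q=\varphi'',\qquad K_0=\frac{q(0)}{2\varphi(1)}.$$
By continuity, $K$ is the supremum of $K_0$ over such pairs. It therefore suffices to prove that, for all large $k$,
$$\mathcal E_k(\varphi)\ge\Big(\frac{64(k+1)^2}{K_0}+2\Big)^{-1}.\tag{9}$$

Since $q$ is continuous and positive near $[0,1]$, there are $\eta,M>0$ such that $[-\eta,1]\subset I$ and
$$q(\xi)\ge\frac{q(0)}{2(1+M\xi_+)}\qquad(-\eta\le\xi\le1).\tag{10}$$
Set
$$N=k+1,\qquad\delta=\frac1{8N},\qquad J=[-2\delta,1],\qquad\Lambda=\frac2{\delta q(0)}.$$
Take $k$ large enough that $2\delta\le\eta$ and $\delta M\le1/4$.

**Step 1: a smoothed hinge.** For $\xi\in\mathbb R$ and $t\le1$, let
$$\psi(\xi,t)=\max_{0\le w\le1}\Big\{w(t_+-\delta-\xi)-\frac\delta2(1+Mt_+)w^2\Big\},\qquad\psi_0(\xi)=\psi(\xi,0).$$
For each $w$, the coefficient $w-\delta Mw^2/2$ of $t_+$ is nonnegative. Thus $\psi$ is jointly convex and nondecreasing in $t$. It is also nonnegative.

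The maximiser $w$ is the projection onto $[0,1]$ of
$$\frac{t_+-\delta-\xi}{\delta(1+Mt_+)},$$
and $\partial_\xi\psi=-w$. This gives three facts.

- If $\xi\ge t_+-\delta$, and in particular if $\xi\ge1$, then $w=0$ and $\psi=0$.
- If $\xi\le-2\delta$, then $w=1$. The same holds if $\xi\le\delta$ and $t\ge4\delta$, and then $\psi$ has slope $1-\delta M/2\ge7/8$ in $t$.
- If $0<w<1$, then $\xi\in J$ and $\xi_+\le t_+$. By (10), $\partial_\xi^2\psi=1/(\delta(1+Mt_+))\le\Lambda q(\xi)$.

In particular, $\Lambda\varphi-\psi(\cdot,t)$ is convex on $I$.

**Step 2: a chain.** For $1\le n\le N$, define
$$g_n(\xi_1,\dots,\xi_n)=\min_{0\le t\le1}\Big\{-\frac t2+\sum_{j=1}^n\big[\psi\big(\xi_j,\,t-4\delta(j-1)\big)-\psi_0(\xi_j)\big]\Big\}.$$

The function $\bar g_n=g_n+\sum_j\psi_0(\xi_j)$ is a partial minimum of a jointly convex function, so it is convex. The function $\Lambda\sum_j\varphi(\xi_j)-\bar g_n$ is a maximum of convex functions, so it is convex too. The same argument applies to $\|\xi\|_2^2/(2\delta)-\bar g_n$. Hence $\bar g_n$ and $g_n$ have Lipschitz gradients.

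Each bracket is nonnegative, and vanishes when $t\le4\delta(j-1)$ or $\xi_j\ge1$. Its derivative in $\xi_j$ has absolute value at most one, and is zero outside $J$. Therefore
$$-\tfrac12\le g_n\le0,\qquad g_n(1,\dots,1)=-\tfrac12,\qquad|\partial_jg_n|\le\mathbf 1\{\xi_j\in J\}.\tag{11}$$

Suppose that $\xi_n\le\delta$. For $t\ge4\delta n$, the $n$-th bracket has slope at least $7/8$, and the others are nondecreasing. The minima defining $g_n$ and $g_N$ are then both attained at some $t\le4\delta n\le1/2$. For such $t$, all brackets with $j>n$ vanish. Thus
$$\xi_n\le\delta\quad\Longrightarrow\quad g_N(\xi_1,\dots,\xi_N)=g_n(\xi_1,\dots,\xi_n)\ge-\tfrac14.\tag{12}$$

**Step 3: switching off the chain when many coordinates are large.** Choose smooth functions $\rho,\chi:\mathbb R\to[0,1]$ such that

- $\rho=0$ on $(-\infty,0]$ and $\rho=1$ on $[\delta,\infty)$;
- $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.

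For $B\ge N$ and distinct indices $i_1,\dots,i_N\in\{1,\dots,d\}$, define
$$\Sigma(\xi)=\frac1B\sum_{i=1}^d\rho(\xi_i),\qquad c=\chi\circ\Sigma,\qquad G_n(\xi)=\sum_{i=1}^d\psi_0(\xi_i)+c(\xi)\,g_n(\xi_{i_1},\dots,\xi_{i_n}).$$
Regard $g_N$ as a function of all $d$ variables. Almost everywhere, $\nabla^2G_N=H+E$, where
$$\begin{aligned}
H&=(1-c)\,\nabla^2\Big(\sum_i\psi_0(\xi_i)\Big)+c\,\nabla^2\Big(\sum_i\psi_0(\xi_i)+g_N\Big),\\
E&=g_N\nabla^2c+\nabla c\,\nabla g_N^\top+\nabla g_N\nabla c^\top.
\end{aligned}$$
Steps 1 and 2 give $0\preceq H\preceq\Lambda\nabla^2h$.

To bound $E$, note that $\rho\ge0$ implies $\rho'^2\le2\|\rho''\|_\infty\,\rho$. Hence
$$\|\nabla\Sigma\|_2^2\le\frac{2\|\rho''\|_\infty\Sigma}B,\qquad\|\nabla^2\Sigma\|_{\rm op}\le\frac{\|\rho''\|_\infty}B.$$
The derivatives of $c$ vanish unless $\Sigma\le2$. Together with (11), this gives $\|E\|_{\rm op}\le C_N/\sqrt B$, where $C_N$ depends on neither $d$ nor $B$. Moreover, the $i$-th row and column of $E$ vanish when $\xi_i\notin J$, and $q$ has a positive minimum on $J$.

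Set $R=N\varphi(1)$ and $\epsilon=1/(8R)$. We can therefore fix $B$, independently of $d$, so that $\pm E\preceq\epsilon\nabla^2h$. Define
$$f_n=\frac{G_n+\epsilon h}{\Lambda+2\epsilon}.$$
The gradient of $f_N$ is locally Lipschitz, and $0\preceq\nabla^2f_N\preceq\nabla^2h$ almost everywhere. Thus $f_N$ and $h-f_N$ are convex on $I^d$.

**Step 4: the minimiser.** Projection onto $J^d$ preserves $c$ and $g_N$, and increases neither $\psi_0(\xi_i)$ nor $h$. So $f_N$ has a minimiser $x^\star$ in the compact set $J^d$.

Consider the point whose coordinates $i_1,\dots,i_N$ equal one and whose other coordinates are zero. There, $G_N+\epsilon h=-\frac12+\frac18$. Hence
$$\min(G_N+\epsilon h)\le-\tfrac38.\tag{13}$$
Since $G_N\ge-\frac12$, we get $\epsilon h(x^\star)\le\frac18$, that is, $D_h(x^\star,0)\le R$. Thus $f_N\in\mathcal F(d,0,R)$.

**Step 5: one index per query.** Draw the distinct indices $i_1,\dots,i_N$ uniformly at random, and fix the random seed of a $k$-query method. Consider an auxiliary run in which the $n$-th query $\xi^{(n)}$ is answered using $f_n$. Denote the output by $\xi^{(N)}$. Then $\xi^{(n)}$ depends only on $i_1,\dots,i_{n-1}$.

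Call step $n$ *good* if $\Sigma(\xi^{(n)})>2$ or $\xi^{(n)}_{i_n}<\delta$. When $\Sigma(\xi^{(n)})\le2$, at most $2B$ coordinates are at least $\delta$. All $N$ steps are therefore good with probability at least $1-2BN/(d-N)$.

At a good step, $f_N=f_n$ near $\xi^{(n)}$, either because $c=0$ there or by (12). If all steps are good, the auxiliary run thus coincides with the true run on $f_N$. Its output then satisfies $G_N+\epsilon h\ge-\frac14$. By (13),
$$\frac{f_N(\xi^{(N)})-\min f_N}R\ge\frac1{8(\Lambda+2\epsilon)R}=\Big(\frac{64N^2}{K_0}+2\Big)^{-1}.$$

Now average over the seed. For some fixed choice of indices, the expected normalised error is at least this quantity times $1-2BN/(d-N)$. Letting $d\to\infty$ proves (9). $\blacksquare$

### Proof of Corollary 1

We use two facts from van den Dries and Miller (1996). Derivatives of definable functions are definable. A definable function of one variable is eventually monotone, and so has a limit in $[-\infty,\infty]$ at infinity. Put $q=\varphi''$.

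**Necessity.** Suppose that $K<\infty$. The pair $(x,u)=(0,t)$ gives $\varphi(t)\ge q(0)t^2/(2K)$. The limit of $q$ at infinity is therefore not zero, and $\inf q>0$.

For $t>0$, the pair $(x,u)=(t,0)$ gives $t\,q(t)\le2K\varphi'(t)$. Hence $\varphi'(t)\le\varphi'(1)t^{2K}$ for $t\ge1$, and $\varphi$ is bounded by a polynomial.

**Sufficiency.** Suppose that $\inf q>0$ and that $\varphi$ is bounded by a polynomial. We claim that, for some $C$,
$$q(x)\le Cq(y)\qquad\text{whenever }|y|\ge|x|/2.\tag{14}$$
This is immediate if $q$ is bounded. Otherwise $q$ is eventually increasing, and $\varphi(2t)\ge q(t)t^2/2$ for large $t$. So $q$ is bounded by a polynomial, and the limit of $q(2t)/q(t)$ must be finite. Together with the continuity and positivity of $q$, this proves (14).

For $x\ne u$, the set of $s\in[0,1]$ with $|x+s(u-x)|<|x|/2$ is either empty or of the form $(s_1,3s_1)\cap[0,1]$. Its length is at most $2/3$. By (14),
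$$D_\varphi(u,x)=(u-x)^2\int_0^1(1-s)\,q(x+s(u-x))\,ds\ge\frac{q(x)(u-x)^2}{18C}.$$
Thus $K\le9C$. Theorem 3 now gives the stated equivalence.

**The horizon function.** Let $p=\lim_{t\to\infty}t\varphi'(t)/\varphi(t)$, which lies in $[1,\infty]$ by convexity. Integrating $\varphi'/\varphi$ gives
$$\frac{\varphi(at)}{\varphi(t)}\to a^p\quad(a>0),\qquad\frac{\log\varphi(t)}{\log t}\to p,$$
with the convention $1^\infty=1$.

For $r>0$, the ratio $h(x/\eta)/\varphi(r/\eta)$ therefore tends to $\sum_i(|x_i|/r)^p$. This limit is below one if $r>\|x\|_p$, and above one if $r<\|x\|_p$. Hence $h_\infty=\|\cdot\|_p$.

If $p<2$, then $\varphi$ is not strongly convex. If $p=\infty$, it is not bounded by a polynomial. If $2<p<\infty$, it is bounded by a polynomial and $q\to\infty$, so it is also strongly convex. $\blacksquare$
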